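# Optimal Monte Carlo Sampling for Interactive POMDPs at Every Level of Nesting

Claude

*Autonomous unpublished manuscript*

## Abstract

In an interactive POMDP (I-POMDP), an agent plans by predicting another agent, whose choice rests on a prediction of the same kind. The error bound of Doshi and Gmytrasiewicz for particle-based solutions covers one level of this nesting. We give a sampling method with an error bound at every level $l$. From $N$ particles in total it returns a value, a policy and a confidence radius that is valid for every nested prior. We bound the radius in terms of how often the nested models are nearly indifferent, and prove a matching lower bound. If each belief gives probability $O(x^\alpha)$ to models within $x$ of a tie, the optimal error has order $N^{-1/2}$ for $\alpha>1$, $N^{-1/2}\ln^{l-1}N$ for $\alpha=1$, and $N^{-\alpha^{l-1}/2}$ for $\alpha<1$. The method attains these rates without knowing $\alpha$. For $\alpha=1$, the interactive particle filter has worst-case error at least of order $N^{-1/(2l)}/\ln N$.

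## 1. Introduction

Interactive POMDPs (Gmytrasiewicz & Doshi, 2005) describe an agent that is uncertain about both its environment and the other agents in it. A level $l$ belief is a distribution over physical states and level $l-1$ models of another agent. Each such model holds a belief of its own and acts optimally on it. The resulting spaces are infinite, which makes sampling a natural way to solve them.

Doshi and Gmytrasiewicz (2009) introduced the interactive particle filter (I-PF) for this purpose. Their main guarantee, their Proposition 3, bounds the error in value for $l=1$, with a sampling term of order $N^{-1/2}$. They left two difficulties open. ($i$) For $l\ge2$, a slight error in a nested belief may change the predicted action, and they obtained no useful bound. ($ii$) With $N_p$ particles per belief, the filter holds $N_p^{\,l}$ particles in all. They asked whether deeper levels could be given fewer.

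In this article we resolve both difficulties at any fixed horizon. We introduce a sampler that examines a nested model only until its best policy is evident, and that performs the expensive examinations on a random subset of the particles. Its chance of mispredicting a model is bounded by its expected work on that model. The sampler can therefore read its error off its own progress. If it processes $K$ top-level particles within a budget of $N$ draws, its error is at most of order $\sqrt N/K$. This holds at every level and for every prior.

We then bound this radius by an explicit function of the prior (Proposition 2). The bound tends to zero whenever exact ties have probability zero. It is optimal among all sampling methods, up to constants, under each of a wide class of conditions on near-ties (Propositions 4 and 5). Table 1 shows the main cases.

| Probability of a model within $x$ of a tie | Optimal error with $N$ draws | Draws needed for error $\epsilon$ |
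|---|---|---|
| $O(x^\alpha)$, $\alpha>1$ | $N^{-1/2}$ | $\epsilon^{-2}$ |
| $O(x)$ | $N^{-1/2}\ln^{l-1}N$ | $\epsilon^{-2}\ln^{2(l-1)}(1/\epsilon)$ |
| $O(x^\alpha)$, $0<\alpha<1$ | $N^{-\alpha^{l-1}/2}$ | $\epsilon^{-2/\alpha^{l-1}}$ |
| Unrestricted, $l\ge2$ | Constant | No uniform bound |

Table 1: Matching upper and lower bounds, up to constants, at a fixed level $l$, confidence and number of policy trees.

The rate in the second row also holds on average for *every* prior, if observations have full support and rewards are slightly perturbed (Proposition 3). In the setting of that row, any method that fixes the number of particles at each level needs $\epsilon^{-2l}$ draws up to logarithms (Proposition 6). The I-PF is such a method, so a new sampler is necessary.

The article is organized as follows. Section 2 discusses earlier work. Section 3 reviews I-POMDPs, and Section 4 defines the functions that appear in the bounds. We describe the sampler in Section 5 and derive its error bound in Section 6. Section 7 contains the lower bounds, and Section 8 concludes.

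## 2. Related Work

Other approximate methods for I-POMDPs include point-based value iteration (Doshi & Perez, 2008), particle methods that learn the other agent's frame (Han & Gmytrasiewicz, 2018), and nested tree search (Schwartz, Zhou, & Kurniawati, 2022). We know of no nontrivial finite-sample error bound for multiply nested models that respond optimally. For a single agent, Lim, Becker, Kochenderfer, Tomlin, and Sunberg (2023) bound the error of planning with particle beliefs.

The closest mathematical work concerns nested expectations. Syed and Wang (2023) obtain cost $O(\epsilon^{-2})$ at any fixed depth when the functions linking the levels are smooth, and nearly this cost when they are Lipschitz. A best response is discontinuous, so these results do not apply here.

Discontinuous links have been studied for a *single* threshold. Giles and Haji-Ali (2019) combine multilevel Monte Carlo (Giles, 2008) with the adaptive inner sampling of Broadie, Du, and Moallemi (2011). Under a bounded density assumption they obtain cost $O(\epsilon^{-2}\ln^2(1/\epsilon))$, which corresponds to our upper bound at $l=2$, $\alpha=1$. Giles, Haji-Ali, and Spence (2023) place one threshold above two inner expectations. Lee and Valiant (2021) give tight adaptive bounds for estimating the fraction of coins above a threshold when all biases are separated from it. A recent preprint (arXiv:2612.48663) gives minimax rates for one threshold from few answers per item, with confidence intervals that need no margin condition. Nguyen (2027) obtains sharp adaptive rates for one nesting with certain convex penalties, using perturbations at several scales in the lower bounds, an idea for which that paper credits preprints of Dewasurendra. In an I-POMDP, each of the $l-1$ links is discontinuous and acts on the uncertain output of the one below.

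Our sampler takes from Giles and Haji-Ali the combination of sequential tests with multilevel differences. Random truncation is due to McLeish (2011) and Rhee and Glynn (2015). The condition on near-ties is a margin condition in the sense of Mammen and Tsybakov (1999), and the perturbation argument follows smoothed analysis (Beier & Vöcking, 2006). The first lower bound uses a broadcast process on a tree (Evans, Kenyon, Peres, & Schulman, 2000) and the principle that conditioning weakens its correlations (Berger, Kenyon, Mossel, & Peres, 2005). The second uses moment matching (Cai & Low, 2011). We prove the versions that we need. What we add is a radius that can be passed up through any number of levels, the recursion that governs it, and a hierarchy of beliefs that attains the same recursion.

## 3. Background: Finitely Nested I-POMDPs

### 3.1 Models and Their Values

We consider two agents, a finite set $S$ of physical states, a common horizon $t$ and a discount factor $0<\gamma\le1$. A *frame* specifies an agent's finite action and observation sets, $A$ and $\Omega$, and its transition, observation and reward functions. There are finitely many frames. Rewards depend on the physical state and the joint action, and are scaled so that discounted returns lie in $[0,1]$.

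**Definition 1** (Models). *A level 0 model is a POMDP with an initial belief. A level $k\ge1$ model $\theta$ consists of a frame and a belief $b_\theta$ over pairs $(s,\theta')$, where $s\in S$ and $\theta'$ is a level $k-1$ model of the other agent. A level $l$ I-POMDP, together with its prior, is a level $l$ model.*

The models of each level form a standard Borel space, and $b_\theta$ is measurable in $\theta$. As in Doshi and Gmytrasiewicz (2009), a model chooses uniformly among its optimal actions after each history. After a history that it considers impossible, all actions count as optimal. We call this map from histories to action distributions its *behavior*.

Let $P\ge2$ bound the number of horizon $t$ policy trees in each frame. For one frame, the logarithm of this number is $(1+|\Omega|+\dots+|\Omega|^{t-1})\ln|A|$.

The *payoff vector* $Y$ of a pair $(s,\theta')$ lists, for each policy tree $\pi$ of $\theta$, the expected return of $\pi$ from $s$ against the behavior of $\theta'$. The alpha-vector form of the value function (Gmytrasiewicz & Doshi, 2005) is

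$$Q_\theta=E_{(s,\theta')\sim b_\theta}[Y],\qquad U(\theta)=\max_\pi Q_\theta(\pi).$$

Two trees are *equivalent* if they earn the same expected return from every state, against every frame and behavior of the other agent. All vectors below are constant on equivalence classes. For such a vector $x$, let $\mathrm{gap}(x)$ be the value of the best class minus that of the second best. It is 0 if they tie, and we set it to 1 if there is only one class. We write $\mathrm{gap}(\theta)=\mathrm{gap}(Q_\theta)\in[0,1]$.

Each class defines a behavior: after a history, choose uniformly among the actions prescribed there by those trees of the class that contain the history. A tree is optimal exactly when it prescribes an optimal action at each of its nodes. Hence a model with a positive gap follows the behavior of its best class.

Let $\|\cdot\|$ be the maximum norm. If $\|x-Q_\theta\|\le r$, the triangle inequality gives

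$$\mathrm{gap}(x)>2r\ \Longrightarrow\ \text{the best class of } x \text{ is the unique best class of } Q_\theta, \tag{1}$$

$$\mathrm{gap}(\theta)>4r\ \Longrightarrow\ \mathrm{gap}(x)>2r. \tag{2}$$

### 3.2 Sampling Nested Beliefs

A *sampling method* knows the frames and learns about beliefs above level 0 only through draws. A *draw* from a model $\theta$ returns an independent particle $(s,\theta')\sim b_\theta$. The method sees $s$ and the frame of $\theta'$. If $\theta'$ has level 0, the method also sees its belief and may solve it exactly. Otherwise it may draw from $\theta'$ at any later time.

The I-PF accesses its prior in this way. Throughout, $N$ bounds the *total* number of draws over all levels.

## 4. Measuring Near-Ties in Nested Beliefs

A model is hard to predict when its gap is smaller than the error with which we can estimate its values. That error depends on the models nested within it, which suggests a recursion. Put

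$$C_0=6720,\qquad C_1=4C_0\sqrt{\ln(12P)}.$$

We have not tried to optimize these constants.

**Definition 2** (Rate function). *For $\rho>0$, let $G_\theta(\rho)=\min(\rho,1)$ if $\theta$ has level 1. At higher levels let*

$$G_\theta(\rho)=\int_0^1\phi_\theta(\rho/u)\,du,\qquad \phi_\theta(y)=\Pr_{(s,\theta')\sim b_\theta}\big(\mathrm{gap}(\theta')\le C_1G_{\theta'}(y)\big).$$

This function is defined for every prior. To compare methods, we also group priors into classes. The *chain* of a level $l$ model $\theta$ is the random sequence $\theta_l=\theta,\theta_{l-1},\dots,\theta_1$, in which each model is drawn from the belief of its predecessor.

**Definition 3** (Margin profile). *A profile $F$ consists of nondecreasing, right-continuous functions $F_1,\dots,F_{l-1}:[0,\infty)\to[0,1]$ with $F_k(1)=1$. A level $l$ model has profile $F$ if, almost surely along its chain,*

$$\Pr\big(\mathrm{gap}(\theta_k)\le x\mid\theta_{k+1}\big)\le F_k(x)\qquad (x\ge0,\ 1\le k<l).$$

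*The rate functions of the profile are*

$$g^F_1(\rho)=\min(\rho,1),\qquad g^F_{k+1}(\rho)=\int_0^1F_k\big(g^F_k(\rho/u)\big)\,du. \tag{3}$$

We write $F^*_k(x)=F_k(C_1x)$. We call $F$ *doubling* if there is a constant $c_F$ with $F_k(2x)\le c_FF_k(x)$ for all $k$ and $x$.

**Proposition 1** (Properties of the rate functions).

*(a) Each function $g$ among the $G_\theta$ and $g_k^F$ is continuous, nondecreasing and equal to 1 on $[1,\infty)$. It satisfies $g(\rho)\ge\min(\rho,1)$, and $g(c\rho)\le c\,g(\rho)$ for $c\ge1$.*

*(b) If $\theta_1,\dots,\theta_{l-1}$ almost surely have positive gaps, then $G_\theta(\rho)\to0$ as $\rho\to0$.*

*(c) If $\theta$ has profile $F$, then $G_\theta\le g_l^{F^*}$. If $F$ is doubling, then $g_l^{F^*}\le c\,g_l^F$, where $c$ depends only on $l$, $P$ and $c_F$.*

*(d) Let $F_k(x)=\min(1,\kappa x^\alpha)$ with $\kappa\ge1$ and $\alpha>0$. For $\rho\le1$, up to factors depending on $l$, $\kappa$ and $\alpha$,*

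$$g_l^F(\rho)\asymp\begin{cases}\rho&\text{if }\alpha>1,\\ \rho\ln^{l-1}(e/\rho)&\text{if }\alpha=1,\\ \rho^{\alpha^{l-1}}&\text{if }\alpha<1.\end{cases}$$

*Proof.* Each part is an induction on the level, with level 1 immediate.

(a) Above level 1, both recursions have the form

$$g(\rho)=\int_0^1\phi(\rho/u)\,du=\rho\int_\rho^\infty\phi(y)\,y^{-2}\,dy, \tag{4}$$

where $\phi$ is nondecreasing, takes values in $[0,1]$ and equals 1 on $[1,\infty)$. The first expression shows that $g$ is nondecreasing and equals 1 on $[1,\infty)$. The second shows that $g$ is continuous and that $g(\rho)/\rho$ is nonincreasing, which gives both inequalities.

(b) Almost every $\theta'$ has a positive gap and satisfies $G_{\theta'}(y)\to0$. Dominated convergence gives $\phi_\theta(y)\to0$, and then $G_\theta(\rho)\to0$.

(c) At level $k+1$, the induction hypothesis gives $\phi_\theta(y)\le F_k(C_1g_k^{F^*}(y))$, and we integrate. For the second claim, $g_k^{F^*}\le c_kg_k^F$ implies the same inequality at level $k+1$ with $c_{k+1}=c_F^{\lceil\log_2(C_1c_k)\rceil}$.

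(d) By Eq. 4, $g^F_{k+1}(\rho)=\rho+\rho\int_\rho^1F_k(g^F_k(y))y^{-2}dy$. Also $x^\alpha\le F_k(x)\le\kappa x^\alpha$ on $[0,1]$. In the three cases the integrand therefore has order $y^{\alpha-2}$, $y^{-1}\ln^{k-1}(e/y)$ and $y^{\alpha^k-2}$. Integration gives the claim. □

## 5. Adaptive Sampling for Multiply Nested Beliefs

### 5.1 Description

The sampler consists of the two mutually recursive functions in Fig. 1. ESTIMATE receives a model, a budget $n$ and a failure probability $\delta$. It returns an estimate of $Q_\theta$ and a radius. PREDICT tries to identify the behavior of a nested model. It calls ESTIMATE on that model with growing budgets and stops once the test in Eq. 1 succeeds. A larger *effort* $m$ allows more stages and also makes each stage more reliable.

---

**Function** ESTIMATE$(\theta,n,\delta)$ **returns** $(\widehat Q,r)$

1. $\lambda\leftarrow\ln(3P/\delta)$
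2. **if** $n<12\lambda$ **then return** $(0,1)$
3. **if** $\theta$ has level 1 **then** draw $n$ particles and **return** (their mean payoff vector, $\sqrt{\lambda/n}$)
4. $M\leftarrow$ the largest integer with $12\lambda4^M\le n$
5. $K\leftarrow0$, sum $\leftarrow0$, spent $\leftarrow0$
6. **while** spent $<n/2$ **do**
7. $\quad$ Draw $(s,\theta')\sim b_\theta$, and set $Y_0\leftarrow0$, $W_0\leftarrow1$
8. $\quad$ Sample $D\in\{0,\dots,M\}$ with $\Pr(D\ge m)=2^{-m}$ for $0\le m\le M$
9. $\quad$ **for** $m\leftarrow1$ **to** $D$ **do** $(Y_m,W_m)\leftarrow$ PREDICT$(s,\theta',m)$
10. $\quad$ $Z\leftarrow\sum_{m=1}^D2^m(Y_m-Y_{m-1})$, $\ W\leftarrow\sum_{m=0}^DW_m$
11. $\quad$ sum $\leftarrow$ sum $+\,Z$, spent $\leftarrow$ spent $+\,W$, $K\leftarrow K+1$
12. **return** $\big(\text{sum}/K,\ 42\sqrt{n\lambda}/K\big)$

**Function** PREDICT$(s,\theta',m)$ **returns** a payoff vector and a cost

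1. cost $\leftarrow0$
2. **for** $q\leftarrow1$ **to** $m$ **do**
3. $\quad$ $d\leftarrow m-q+1$, cost $\leftarrow$ cost $+\,d\,4^q$
4. $\quad$ $(x,r)\leftarrow$ ESTIMATE$(\theta',d\,4^q,4^{-d})$
5. $\quad$ **if** $\mathrm{gap}(x)>2r$ **then return** (the payoff vector from $s$ against the behavior of the best class of $x$, cost)
6. **return** $(0,\text{cost})$

---

Figure 1: The adaptive sampler. Every call uses fresh randomness. The payoff vectors returned by PREDICT refer to the frame of the calling model.

Effort $m$ is applied to a fraction $2^{-m}$ of the particles, and line 10 reweights the resulting corrections. Neither function uses a margin profile.

### 5.2 Illustration

Consider the tiger problem at horizon 1, with its usual unscaled rewards. A model that places the tiger on the left with probability $p\ge1/2$ compares $-1$ for listening with $110p-100$ for opening the right door. Its gap is 44 at $p=0.5$ and 0.11 at $p=0.899$. A test whose radius shrinks as $n^{-1/2}$ needs about $400^2$ times as many draws for the second model as for the first. The I-PF gives both the same number of particles, whereas PREDICT stops early on the first.

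## 6. Convergence and Error Bounds

We show by induction on the level that, for all $\theta$, $n\ge1$ and $0<\delta<1$, ESTIMATE makes at most $n$ draws and satisfies

$$\Pr\Big(\|\widehat Q-Q_\theta\|\le r\le C_0\,G_\theta(\rho)\Big)\ge1-\delta,\qquad\text{where }\rho=\sqrt{\lambda/n}. \tag{5}$$

If the function returns at line 2, then $\|Q_\theta\|\le1\le C_0/\sqrt{12}\le C_0G_\theta(\rho)$. If it returns at line 3, then $r=\rho=G_\theta(\rho)$, and Hoeffding's inequality bounds the failure probability by $2Pe^{-2\lambda}\le\delta$.

Now suppose that the loop is entered and that the claim holds one level lower. Put $h=2^{-M}$. The choice of $M$ gives

$$\sqrt{12}\,\rho\le h<\sqrt{48}\,\rho. \tag{6}$$

### 6.1 A Single Particle

The pairs $(Z,W)$ from successive iterations are independent and identically distributed. For the analysis, imagine that $(Y_m,W_m)$ is generated for every $m\le M$, independently of $D$. Since $\sum_{i\ge0}(i+1)4^{-i}=16/9$,

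$$W_m\le\tfrac{16}{9}4^m,\qquad 1\le W\le3\cdot4^M=3/h^2\le n/4. \tag{7}$$

By induction an iteration makes at most $W$ draws. The loop ends with spent $\le n$, so the budget is respected. Denote the expected cost of an iteration by

$$\Lambda=E[W]=\sum_{m=0}^M2^{-m}E[W_m]\ge1.$$

Let $Y$ be the true payoff vector of the particle, and let $e_m=\Pr(Y_m\ne Y)$. Fix $m\ge1$, and let $p_q$ be the probability that PREDICT runs stage $q$ at effort $m$. By Eq. 1, $Y_m\ne Y$ requires either that stage $m$ is run, or that some stage $q<m$ is run and has $\|x-Q_{\theta'}\|>r$. For a given $q$, the induction hypothesis bounds the probability of the latter event by $p_q4^{-(m-q+1)}$. Stage $q$ costs at least $4^q$, so

$$e_m\le\sum_{q=1}^mp_q4^{q-m}\le4^{-m}E[W_m]. \tag{8}$$

The bound $e_m\le4^{-m}E[W_m]$ also holds for $m=0$, since $W_0=1$.

Eq. 8 lets the cost control both the bias and the variance. The sum defining $Z$ telescopes in expectation to $E[Y_M]$. All payoff vectors have entries in $[0,1]$, so

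$$\|E[Z]-Q_\theta\|\le e_M\le h\Lambda. \tag{9}$$

If $Z\ne0$ and $m$ is the last index up to $D$ with $Y_m\ne Y_{m-1}$, then $\|Z\|\le2^{m+1}-2$. Therefore

$$E\|Z\|^2\le\sum_{m=1}^M4^{m+1}2^{-m}(e_m+e_{m-1})\le12\sum_{m=0}^M2^me_m\le12\Lambda.$$

Since $\|Q_\theta\|\le1\le\Lambda$, it follows that

$$E\|Z-Q_\theta\|^2\le(\sqrt{12}+1)^2\Lambda\le20\Lambda,\qquad\|Z-Q_\theta\|\le2/h. \tag{10}$$

### 6.2 Validity of the Radius

Fix a tree $\pi$ and a sign, and define for each iteration

$$X=\pm\frac h{48}\big(Z(\pi)-Q_\theta(\pi)\big)-\frac{h^2}{12}W.$$

Eqs. 7, 9 and 10 give $X\le1$ and

$$E[X]\le h^2\Lambda\Big(\frac1{48}-\frac1{12}\Big),\qquad E[X^2]\le h^2\Lambda\Big(\frac{2\cdot20}{48^2}+\frac{2\cdot3}{12^2}\Big).$$

The two brackets sum to $-8/48^2$. As $e^x\le1+x+x^2$ for $x\le1$, we obtain $E[e^X]\le1$.

The running product of the factors $e^X$ is thus a supermartingale, and $K$ is a bounded stopping time. By optional stopping and Markov's inequality, the sum of $X$ over the $K$ iterations exceeds $\lambda$ with probability at most $e^{-\lambda}$. Take a union bound over trees and signs, and use spent $\le n$ and Eq. 6. With probability at least $1-2Pe^{-\lambda}$,

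$$K\|\widehat Q-Q_\theta\|\le\frac{48\lambda}h+4hn\le\Big(\frac{48}{\sqrt{12}}+4\sqrt{48}\Big)\sqrt{n\lambda}\le42\sqrt{n\lambda}. \tag{11}$$

This is the inequality $\|\widehat Q-Q_\theta\|\le r$.

### 6.3 Size of the Radius

Apply the same stopping argument to $X'=h^2(W-2\Lambda)/3$. Here $E[e^{X'}]\le1$, because $h^2W/3\le1$ and $e^x\le1+2x$ on $[0,1]$. With probability at least $1-e^{-\lambda}$,

$$n/2\le\text{spent}\le2\Lambda K+3\lambda/h^2\le2\Lambda K+n/4.$$

On this event $K\ge n/(8\Lambda)$, and so

$$r\le336\,\Lambda\rho. \tag{12}$$

It remains to bound $\Lambda$. In the call made at stage $q$ of PREDICT, the quantity $\rho^2$ of Eq. 5 equals $\ln(3P4^d)/(d4^q)\le4^{-q}\ln(12P)$. By induction and Proposition 1(a), with probability at least $1-4^{-d}$ that call returns a valid radius with $4r\le C_1G_{\theta'}(2^{-q})$. Define

$$J=\min\{q\ge1:\ \mathrm{gap}(\theta')>C_1G_{\theta'}(2^{-q})\},$$

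with $J=\infty$ if there is no such $q$. Then $\Pr(J>q)=\phi_\theta(2^{-q})$ for all $q\ge0$.

Condition on $\theta'$ and let $m>J$. By Eq. 2, PREDICT continues past stage $J$ with probability at most $4^{-(m-J+1)}$. For $q\le J$ we have $m-q+1\le(m-J+1)(J-q+1)$. Counting the stages up to $J$ and the later stages separately gives

$$E[W_m\mid\theta']\le\Big(\tfrac{16}9(m-J+1)+\tfrac49\Big)4^J.$$

After weighting by $2^{-m}$, the efforts $m>J$ contribute at most $\frac{52}92^J$, and they occur only if $J<M$. By Eq. 7, the other efforts contribute at most $\frac{32}92^{\min(J,M)}$. Hence

$$\Lambda\le10\,E\big[2^{\min(J,M)}\big]=10\Big(1+\sum_{q=0}^{M-1}2^q\Pr(J>q)\Big)\le20\Big(1+\sum_{q=1}^M2^{q-1}\phi_\theta(2^{-q})\Big).$$

Now split the second integral in Eq. 4 at the points $2^{-q}$. Since $\rho\le2^{-M}$ and $\phi_\theta$ is nondecreasing, the last bracket is at most $G_\theta(\rho)/\rho$. Eq. 12 then gives $r\le6720\,G_\theta(\rho)$.

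Eqs. 11 and 12 fail with total probability at most $(2P+1)e^{-\lambda}\le\delta$. This completes the induction. Taking maxima over trees and using Proposition 1(c), we have proved our main bound.

**Proposition 2** (Error Bound). *Let $\theta$ be an I-POMDP of any level $l\ge1$ with any prior. Let $N\ge1$, $0<\delta<1$ and $\rho=\sqrt{\ln(3P/\delta)/N}$. Then ESTIMATE$(\theta,N,\delta)$ makes at most $N$ draws. Let $\widehat\pi$ maximize its output $\widehat Q$. With probability at least $1-\delta$,*

$$|\widehat Q(\widehat\pi)-U(\theta)|\le r,\qquad U(\theta)-Q_\theta(\widehat\pi)\le2r,\qquad r\le C_0\,G_\theta(\rho).$$

*If $\theta$ has margin profile $F$, then $G_\theta(\rho)\le g_l^{F^*}(\rho)$.*

By Proposition 1(b), the bound tends to zero whenever the nested models almost surely have no ties. At $l=1$ it has the order $N^{-1/2}$ stated by Doshi and Gmytrasiewicz (2009). Their statement has no counterpart of the term $\ln P$. Appendix A shows that a dependence of this kind cannot be omitted.

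### 6.4 Perturbed Rewards

A prior chosen in advance cannot concentrate on near-ties if the rewards are slightly random.

**Proposition 3** (Arbitrary priors). *Suppose that all observation probabilities are at least $\omega>0$, and fix any level $l$ prior. For each level $1\le k<l$, time step and action, add an independent bonus, uniform on $[0,\beta]$, to the reward that level $k$ models receive for taking that action at that step. Assume $0<\beta\le1$ and that returns remain in $[0,1]$. Then, in expectation over the bonuses,*

$$E[G_\theta(\rho)]\le c\,\rho\ln^{l-1}(e/\rho)\qquad(\rho\le1),$$

*where $c$ depends on $l$, $t$, $\gamma$, $\omega$, $\beta$ and the sizes of the action and observation sets, but not on the prior.*

*Proof.* Let $|A|$ be the largest number of actions in a frame, and $H$ the largest number of histories of length less than $t$. Fix a model $\theta'$ of level $1\le k<l$ and condition on the bonuses of the lower levels. These determine $G_{\theta'}$ and the posterior of $\theta'$ after each history.

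The value of an action after a history is its current bonus plus a term that involves only later bonuses. Two given actions therefore have values within $y$ of each other with probability at most $2y/\beta$. So, except with probability $H|A|^2y/\beta$, the best action leads by more than $y$ after every history.

The loss of a tree is the sum, over its nodes, of the discounted probability of the node times the shortfall of the action prescribed there. On the event above, every tree but one loses more than $(\gamma\omega)^{t-1}y$. Thus $\mathrm{gap}(\theta')\le x$ has conditional probability at most $\kappa x$, where $\kappa=H|A|^2/(\beta(\gamma\omega)^{t-1})$.

For a model $\theta''$ of level $k+1$, Fubini's theorem and Jensen's inequality now give

$$E[\phi_{\theta''}(y)]\le\min\big(1,\ \kappa C_1E[G_{\theta'}(y)]\big),$$

where the last expectation is also over $\theta'\sim b_{\theta''}$. By induction, $E[G_\theta]\le g_l^F$ for $F_k(x)=\min(1,\kappa C_1x)$. Proposition 1(d) finishes the proof. □

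The multiagent tiger and machine maintenance problems of Doshi and Gmytrasiewicz (2009) both satisfy the condition on observations.

### 6.5 Computational Savings

At each depth of the recursion, the budgets of all calls sum to at most $N$. The sampler therefore solves at most $N$ level 0 models and performs $O(lN)$ evaluations of, and operations on, payoff vectors. The cost of each depends on the frames and the horizon, and may be large, but it does not depend on $N$ or $l$. For fixed frames and horizon, the last column of Table 1 thus also bounds the number of arithmetic operations.

## 7. Limits of Sampling Methods

### 7.1 Example: A Coordination Problem

Both lower bounds use a problem with horizon 1, states $\pm1$ and actions $\pm1$, so that $P=2$. Write $a$ for an agent's own action and $a'$ for the other's.

- At level 0 the reward is $(1+as)/2$. The model $\theta_0(\sigma)$ is certain that $s=\sigma$, and so plays $\sigma$.
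- At levels $1,\dots,l-1$ the reward is $(1+aa')/2$.
- At level $l$ the reward is $(1+a')/2$ for $a=1$, and $1/2$ for $a=-1$.

All beliefs above level 0 put $s=1$. Let $v(\theta)$ be the mean of $a'$ under $b_\theta$. A model at an intermediate level has gap $|v|$ and, if $v\ne0$, plays $\mathrm{sign}(v)$.

Two top-level models with $v=\pm v_0$ have values that differ by $v_0/2$. Their optimal actions are opposite, and the wrong action loses $v_0/2$. In particular, an estimate with error below $v_0/4$ tells the two apart.

### 7.2 Arbitrary Sampling Methods

**Proposition 4** (Lower Bound). *Let $l,N\ge1$, $0<\delta<1/4$ and $\rho=\sqrt{\ln(1/(4\delta))/N}$. For every profile $F$ there are two level $l$ I-POMDPs with profile $F$ such that every sampling method with at most $N$ draws, on one of them, errs in value by at least $g_l^F(\rho)/8$ with probability greater than $\delta$. The same holds for the loss of the recommended policy.*

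*Proof.* Write $g_k=g_k^F$.

*The models.* Let $B_0=1$. For $1\le k<l$, let $B_k$ be a random variable in $[0,1]$ with $\Pr(B_k\le y)=F_k(g_k(y))$ for $y>0$. This is a distribution function by Proposition 1(a).

For $0<|z|\le1$, define $\theta_{k+1}(z)$ by describing a draw from its belief. Take a fresh copy of $B_k$ and put $y=\max(|z|,B_k)$. Choose a sign $\sigma'$ with mean $z/y$, and return $\theta_k(\sigma'y)$. We call $|z|$ the *amplitude* of $\theta_k(z)$, and $\mathrm{sign}(z)$ its *sign*.

We claim that $v(\theta_k(z))=\mathrm{sign}(z)\,g_k(|z|)$. This is clear for $k=1$. If it holds at level $k<l$, then each level $k$ model plays its sign. Hence $v(\theta_{k+1}(z))=E[z/y]$, and

$$E\big[|z|/y\big]=\int_0^1\Pr\big(B_k\le|z|/u\big)\,du=g_{k+1}(|z|)$$

by Eq. 3. This proves the claim.

The drawn model has gap $g_k(y)$. For $x<1$, the set $\{y>0:g_k(y)\le x\}$ is either empty or an interval $(0,y^*]$. In the second case,

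$$\Pr(g_k(y)\le x)\le\Pr(B_k\le y^*)=F_k(g_k(y^*))\le F_k(x).$$

All these models therefore have profile $F$. The two I-POMDPs are $\theta_l(\pm z_0)$, where $z_0=\frac12\min(\rho,1)$.

*The information in one draw.* Choose the top sign $\sigma$ uniformly, and fix the internal randomness of the method. Tell the method the amplitude of every model that it draws. The law of an amplitude depends only on the amplitude of the parent, and the method's choices depend only on what it has seen. Given the transcript, the posterior of the signs in the tree of drawn models is thus proportional to

$$\prod_{\text{edges}}\big(1+\tau\,\sigma_{\text{parent}}\,\sigma_{\text{child}}\big),\qquad\tau=\frac{\text{amplitude of the parent}}{\text{amplitude of the child}},$$

with the level 0 signs fixed at their observed values.

A draw from a model above level 1 adds an unobserved leaf and does not change the posterior of $\sigma$. A draw from a level 1 model reveals a new sign $\xi$. Before $\xi$ is revealed, the signs on the path from $\sigma$ to $\xi$ form a Markov chain under the posterior. If one of them is almost surely constant, then $\sigma$ and $\xi$ are independent, and again the posterior of $\sigma$ does not change.

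Otherwise, sum out all signs except two adjacent ones on the path. Their joint law is proportional to

$$(1+\mu\sigma_1)(1+\nu\sigma_2)(1+\tau\sigma_1\sigma_2)$$

for some $\mu,\nu\in(-1,1)$. This $2\times2$ table has determinant $4\tau(1-\mu^2)(1-\nu^2)$. Its row sums have product $4(1-\mu^2)(1-\tau^2\nu^2)$, and its column sums have product $4(1-\nu^2)(1-\tau^2\mu^2)$. The squared correlation is the squared determinant divided by these two products:

$$\mathrm{Corr}(\sigma_1,\sigma_2)^2=\tau^2\,\frac{(1-\mu^2)(1-\nu^2)}{(1-\tau^2\mu^2)(1-\tau^2\nu^2)}\le\tau^2.$$

Every function of a sign is affine, so correlations multiply along a Markov chain of signs. The factors $\tau$ on the path telescope to $z_0$, because level 0 models have amplitude 1. Hence $|\mathrm{Corr}(\sigma,\xi)|\le z_0$ and, given the transcript,

$$E\big[\mathrm{Var}(\sigma\mid\xi)\big]=\big(1-\mathrm{Corr}(\sigma,\xi)^2\big)\mathrm{Var}(\sigma)\ge(1-z_0^2)\,\mathrm{Var}(\sigma).$$

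*The probability of error.* After $N$ draws, the expected posterior variance of $\sigma$ is at least $(1-z_0^2)^N$. Any guess of a sign with mean $\mu$ is wrong with probability at least $(1-|\mu|)/2\ge(1-\mu^2)/4$. Every guess of $\sigma$ therefore fails with probability at least

$$\tfrac14(1-z_0^2)^N\ge\tfrac14e^{-2Nz_0^2}\ge\tfrac14\sqrt{4\delta}>\delta.$$

Finally, $v_0=g_l(z_0)\ge g_l(\rho)/2$ by Proposition 1(a). Both claims follow from Section 7.1. □

Let $\mathcal E(N,\delta)$ be the infimum of the errors in value that a method with $N$ draws can guarantee, with probability $1-\delta$, on all level $l$ I-POMDPs with profile $F$ and at most $P$ trees per frame. Propositions 1, 2 and 4 together give the following.

**Proposition 5** (Optimality). *For every profile $F$, all $l,N\ge1$ and $0<\delta\le1/8$,*

$$\frac18\,g_l^F\Bigg(\sqrt{\frac{\ln(1/(4\delta))}N}\Bigg)\le\mathcal E(N,\delta)\le C_0\,g_l^{F^*}\Bigg(\sqrt{\frac{\ln(3P/\delta)}N}\Bigg).$$

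*If $F$ is doubling, then $\mathcal E(N,\delta)\asymp g_l^F\big(\sqrt{\ln(1/\delta)/N}\big)$, with constants that depend only on $l$, $P$ and $c_F$. The sampler of Fig. 1 attains the upper bound for all $F$ simultaneously.*

Proposition 1(d) now yields the first three rows of Table 1. The last row is the case $F_k\equiv1$, where $g_l^F\equiv1$ for $l\ge2$. It confirms the suspicion of Doshi and Gmytrasiewicz: beyond level 1, no vanishing bound holds uniformly over priors.

If all gaps are at least $\Delta$, we may take $F_k$ to be the indicator of $[\Delta,\infty)$. Eq. 3 then gives $g_l^F(\rho)=\min(1,\rho/\Delta^{l-1})$. So the constant in front of $N^{-1/2}$ must in general grow exponentially with $l$.

### 7.3 Fixed Allocations of Particles

A method has a *fixed allocation* if it draws a preassigned number $N_k\ge1$ of particles from every level $k$ model that it meets. It may process the resulting sample in any way. This covers the I-PF, and also the proposal of Doshi and Gmytrasiewicz (2009) to reduce the number of particles with depth.

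**Proposition 6** (Fixed allocations). *Consider a fixed allocation with at most $N$ draws, and let $L=\lceil\log_4N\rceil+1$. On some level $l$ I-POMDP with profile $F_k(x)=\min(x,1)$, the method errs in value by at least $N^{-1/(2l)}/(32L)$ with probability at least $1/5$.*

*Proof.* Since $N_1\cdots N_l\le N$, some level $k$ has $n=N_k\le N^{1/l}$. Put $w=1/(2\sqrt n)$. We construct two top-level models with $v=\pm v_0$ and $v_0\ge w/(4L)$, whose samples are within total variation distance $3/5$. Any test between them fails with probability at least $1/5$ on one of the two, and the claim then follows from Section 7.1.

Let $c_0(\pm1)=\theta_0(\pm1)$. For $|z|\le1$, let $c_i(z)$ give probability $(1\pm z)/2$ to $c_{i-1}(\pm1)$. Then $v(c_i(z))=z$, and the models $c_i(\pm1)$ at intermediate levels have gap 1. The sample below $c_k(z)$ is a function of $n$ independent signs with mean $z$.

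Suppose that $z$ is drawn from one of two laws whose $p$-th moments differ by $d_p$. Expand the likelihood $\prod_i(1+z\sigma_i)$, and apply the Cauchy–Schwarz inequality under uniform signs. The total variation distance $V$ between the two laws of the signs satisfies

$$4V^2\le\sum_p\binom npd_p^2,\qquad\text{and we note that }\binom npw^{2p}\le\frac{4^{-p}}{p!}. \tag{13}$$

If $k=l$, take the models $c_l(\pm w)$. Then $v_0=w$, and Eq. 13 gives $V^2\le\sinh(1/4)<(3/5)^2$.

Now let $k<l$. Define $\psi(\cos\vartheta)=(-1)^{L-1}\sin(2L\vartheta)$ for $0\le\vartheta\le\pi$, and $\psi=0$ outside $[-1,1]$. This function is odd and bounded by 1. The substitution $u=\cos\vartheta$ gives

$$\int_{-1}^1u^p\psi(u)\,du=0\quad(p\le2L-2),\qquad\int_0^1\psi(u)\,du=\frac{2L}{4L^2-1}.$$

The first identity holds because $\cos^p\vartheta\sin\vartheta$ is a sine polynomial of degree $p+1$.

Consider the densities $f_\pm(z)=\frac12(1\pm\psi(z/w))$ on $[-1,1]$. Under both, $|z|$ is uniform. The mean of $\mathrm{sign}(z)$ is $\pm\eta$, where $\eta=2Lw/(4L^2-1)$ lies in $[w/(2L),1]$. The moments agree up to order $2L-2$, and $|d_p|\le2w^{p+1}\le w^p$ beyond it. Eq. 13 gives $V\le2\cdot4^{-L}\le1/(2N)$.

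We carry the difference $\pm\eta$ to the top level through models $\chi_i^\pm(y)$, for $k<i\le l$ and $|y|\le1$. With probability $1/2$, such a model draws as $c_i(y)$ does. Otherwise it draws $c_k(z)$ with $z\sim f_\pm$ if $i=k+1$, and $\chi_{i-1}^\pm(y')$ with $y'$ uniform on $[-1,1]$ if $i>k+1$.

Since $E[\mathrm{sign}(y'\pm\eta)]=\pm\eta$, induction gives $v(\chi_i^\pm(y))=(y\pm\eta)/2$. For $x<1$, the drawn model has gap at most $x$ with probability $x/2$ if $i=k+1$, and $\frac12\Pr(|y'\pm\eta|\le2x)\le x$ otherwise. The models thus have the required profile.

Take the top-level models $\chi_l^\pm(0)$, for which $v_0=\eta/2\ge w/(4L)$. Couple their samples so that all mixture choices, all values $y'$ and all draws made as by $c_i(y)$ agree. The samples can then differ only below the models $c_k(z)$ with $z\sim f_\pm$. There are at most $N$ of these, so the total variation distance is at most $NV\le1/2$. □

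## 8. Discussion

We extended the error analysis of sampled I-POMDPs from one level of nesting to all finite levels. The recursion in Eq. 3 governs both what the sampler achieves and what any sampling method can achieve. In the worst case, the growth in the number of particles cannot be controlled by a schedule that depends only on depth. It can be controlled by directing draws toward the models that are close to a tie.

The results have limits. The sampler does not address the curse of history, and its constants are too large for us to claim a practical speedup. The upper and lower bounds match in $N$ and $\delta$, but not in the dependence of their constants on $l$ and $P$. The lower bounds concern methods that only sample the prior, and a method that exploits a closed form for it may do better.

## Appendix A. Dependence on the Policy Space at Level 1

For rewards in $[0,1]$, the bound stated in Proposition 3 of Doshi and Gmytrasiewicz (2009) is at most

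$$\frac{\sqrt{2\ln(2/\delta)/N}+\delta}{(1-\gamma)^2}.$$

Its derivation applies Hoeffding's inequality to an alpha vector that is chosen using the same sample. The following example shows that a correction for this choice is needed in general.

Let $\gamma=1-1/t$, and let the other agent have no effect. The state consists of a clock, a uniformly random string $x\in\{0,1\}^{t-1}$ and a bit $y$. The observations reveal $x$ one bit at a time. The only reward is 1 for naming $y$ at the last step. If $y$ is an independent fair bit under the prior, the value is $\gamma^{t-1}/2$. If the prior sets $y=f(x)$ for a function $f$, the value is $\gamma^{t-1}\ge1/e$.

When $f$ is chosen uniformly at random, $N$ particles have the same law in the two cases unless a string repeats. A repeat has probability at most $N^22^{-t}$. Every sampling method therefore errs by at least $1/(4e)$ on some prior, with probability at least $(1-N^22^{-t})/2$. For $N=t^5$ and $\delta=t^{-3}$, this probability tends to $1/2$ as $t\to\infty$, while the displayed bound tends to zero.
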